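# CONNECTIVITY VERSUS COMMON INFORMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Which environments can be learned by $N$ neurons that are wired at random, with at most $K$ synapses each, and that learn only from what those synapses show them? We study this question for the whole network and for an arbitrary environment fixed independently of the wiring. Training is unlimited, and the error is the fraction of bits by which the learned patterns differ from the true ones under the best coupling. For environments of entropy $H$, with $\log N \ll H \le K \ll N$, the best possible worst-case error is asymptotically $H/2K$. For the higher-order Boltzmann learning rule, the quantity that governs each individual environment is its *common information* $C$, which can be far smaller than its entropy. At any fixed accuracy, connectivity of order $C$ suffices, and with bounded weights connectivity of order $\sqrt C$ is necessary. (In each bound, $C$ is measured at a tolerance set by the accuracy.) Neither exponent can be improved.

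## INTRODUCTION

A network that learns must be wired before it meets its problem. Abu-Mostafa [1] asked what this costs in connectivity when the learning is local. He showed that a neuron which sees fewer bits than the entropy of a *randomly chosen* environment sees almost nothing, while one which sees more can tell two such environments apart.

Two questions remain. Can the network assemble the fragments seen by its neurons into the environment itself? And is entropy the right measure when the environment is not random? A few prototypes corrupted by independent noise have entropy proportional to $N$, yet they ought to be easy to learn. This paper takes up both questions.

The answer to the first is an exact rate of exchange. In a randomly wired network, every distribution that agrees with what the neurons have seen lies within about $H/2K$ of the environment. When $\log N\ll H\le K\ll N$, no wiring and no local rule can guarantee less.

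For the second question we consider the Boltzmann learning rule [2,3]. Its success depends on the number of bits that one must be told about a pattern before the rest looks like independent noise. This is Wyner's common information [4], in the relaxed form of [5]. The connectivity needed by the rule, with bounded weights, lies between the square root of this number and the number itself. The square root is not an artifact of the proof: there are environments with common information of order $K^2$ that the rule learns. We also obtain a classification that holds even with unbounded weights. The rule learns a sequence of environments with bounded connectivity if and only if their common information is bounded at every positive tolerance.

Earlier reconstruction theorems use the marginals on *all* $K$-sets of bits. These determine any distribution on fewer than $2^K$ patterns [6], but can fail to determine a mixture of $h$ product distributions until $K$ is of order $\sqrt h$ [7]. We ask for approximate reconstruction, and use only $N$ marginals.

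The closest earlier idea is the pinning lemma [8,9,10], together with the related decompositions in [11]: conditioning on a few random bits removes most of the correlation among the others. This suggests a network in which a few hub neurons are connected to all $N$ others. The difficulty here is that there are no hubs, and that the learned distribution depends on the entire wiring. We deal with it by making a prediction argument hold for all $2^N$ patterns at once. That argument adapts the on-line to batch conversion of [12] and the entropy bound on prediction errors of [13]. Deducing closeness from local statistics together with entropy follows Ornstein's notion of a finitely determined process [14].

Our results have three limitations. They concern expected error, with the environment fixed before the wiring is drawn. They do not bound the training time or the mixing time. Finally, the square-root lower bound is proved only for bounded weights; for unbounded weights our lower bound is much weaker.

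## FORMAL RESULT

Logarithms are to base 2, $N$ is even, and $1\le K<N$. An *environment* is a probability distribution $P$ on $\{0,1\}^N$, and $X$ denotes a sample from it. A *network of connectivity $K$* is an undirected graph on $\{1,\dots,N\}$ with degrees at most $K$. Let $K_n$ consist of neuron $n$ and its neighbors. The *view* of neuron $n$ is the marginal $P_n$ of $P$ on $K_n$.

A *local rule* is any procedure that produces a distribution $Q$ on $\{0,1\}^N$ from the network and the $N$ views. Its error is

$$\bar d(P,Q)=\min\ \frac1N\,E\,|\{j : X_j\ne Y_j\}|,$$

where the minimum is over all couplings of $X\sim P$ and $Y\sim Q$. We write $d$ for total variation distance.

The *random network* is the union of $K$ independent, uniformly chosen perfect matchings. Put

$$\Lambda=4+\frac{2K\log N}{N}.$$

Thus $\Lambda\le 6$ when $K\le N/\log N$, and $\Lambda\le 4+2\log N$ always.

**Theorem 1.**

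**1.** Let $P$ have entropy at most $H$. In the random network,
$$E\ \sup_Q\ \bar d(P,Q)\le\frac{(\sqrt H+\sqrt{2\Lambda})^2}{2K},$$
where the supremum is over all $Q$ having the same views as $P$.

**2.** Let $H\le K$ be an integer, with $H/\log N\to\infty$. There is an ensemble of environments, each uniform on at most $2^H$ patterns, on which every local rule in every network of connectivity $K$ has expected error at least
$$\frac H{2K}\Big(1-\sqrt{2K/N}-o(1)\Big).$$

We now specify a learning rule. Give neuron $n$ a weight $\theta_n(\mathbf a)\in[-B,B]$ for each $\mathbf a\in\{0,1\}^{K_n}$, and let

$$Q_\theta(\mathbf x)\ \propto\ 2^{\sum_n\theta_n(\mathbf x_{K_n})}.$$

The log-likelihood $E_P\log Q_\theta$ is concave in $\theta$. Its derivative with respect to $\theta_n(\mathbf a)$ is the frequency of $\mathbf a$ in the environment minus its frequency in the freely running network. Following this derivative is the Boltzmann rule, and each update uses only what one neuron sees. Let $Q_B$ be the distribution at which the likelihood is maximal. For unbounded weights, let $Q_\infty$ be the distribution of greatest entropy having the same views as $P$.

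For a set $V$ of coordinates and a finite-valued random variable $Z$ jointly distributed with $X$, the correlation left in $X_V$ once $Z$ is known is

$$\Gamma(X_V\mid Z)=\sum_{j\in V}H(X_j\mid Z)-H(X_V\mid Z).$$

The *common information* of $P$ at tolerance $\delta\ge0$ is

$$C_\delta=\inf\{\,I(X;Z)\ :\ \Gamma(X\mid Z)\le\delta N\,\}.$$

Taking $Z=X$ shows that $C_\delta\le H(P)$. Any mixture of $h$ product distributions has $C_0\le\log h$, however large its entropy. Let $h_2$ be the binary entropy function. The main result follows.

**Theorem 2.** Let $P$ be any environment, let $\delta\ge0$ and $0<B\le\infty$, and let the network be random.

**1.** If $\kappa=\sqrt{\Lambda/K}+1/B$ is at most $1/2$, then
$$E\,\bar d(P,Q_B)\le 2\sqrt{\delta+\frac{C_\delta}{K}+\kappa\log\frac2\kappa}.$$

**2.** If $C_\delta>0$ and $B<\infty$, then
$$h_2\big(E\,\bar d(P,Q_B)\big)\ge\delta-\frac{B(K+1)}{\sqrt{C_\delta}}.$$

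**3.** If $C_\delta>0$, then for every $B$, with $W=(K^2+1)^{K^2+1}$,
$$h_2\big(E\,\bar d(P,Q_B)\big)\ge\delta-\frac{W^2}{2C_\delta}.$$

Parts 2 and 3 also hold in any fixed network of connectivity $K$ whose neurons are assigned to the bits uniformly at random.

**Corollary.** For a sequence of environments with $N\to\infty$, the following are equivalent.

**(a)** For every $\varepsilon>0$ there is a fixed $K$ such that $\limsup E\,\bar d(P,Q_\infty)\le\varepsilon$ in the random network.

**(b)** For every $\delta>0$, $\limsup C_\delta<\infty$.

Since $C_\delta\le H(P)$, part 2 of Theorem 1 shows that the sufficient connectivity cannot be lowered to $o(C_\delta)$. The next theorem shows that the necessary connectivity cannot be raised above order $\sqrt{C_\delta}$.

**Theorem 3.** Divide the bits into $G$ groups of equal size at least 2. Let $P$ give each group an independent fair bit, shared by all its members. Then $C_\delta\ge(1-2\delta)G$. Nevertheless, in the random network with $K\le2G$,
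$$E\,\bar d(P,Q_B)\le\frac{32(\Lambda+2)\,G}{K^2}+\frac1{4B}.$$

The proofs are in the appendix; here is the reasoning behind them. Let a neuron read its inputs one at a time, predicting each from the earlier ones. The information it gains about $Z$ totals at most about $C_\delta$, so a typical input adds only $C_\delta/K$. Since the next input could have been any bit of the pattern, the neuron is in effect predicting the whole pattern.

A false pattern might still happen to look right at the particular synapses that were drawn. There are only $2^N$ patterns, however, and there are $N$ neurons, so such luck is worth only about $\Lambda$ bits per neuron. The learned distribution must therefore be as predictable as the environment. It also has at least as much entropy, and the two facts together force it to be close.

The square root comes from the birthday effect. A neuron sees about $K^2$ pairs of bits. In Theorem 3 it begins to find two bits of the same group when $K^2$ exceeds $G$, and the network links these discoveries into whole groups. Part 2 of Theorem 2 says that, with bounded weights, no environment offers a larger saving.

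## APPENDIX

We begin with some standard facts. The distance $\bar d$ is a metric, is jointly convex, and is at most $d$. The correlation $\Gamma(X_V\mid Z)$ is nondecreasing in $V$. It equals the average relative entropy from the conditional law of $X_V$ to the product of its one-bit marginals. Applying $H(Y)\le H(X)+\sum_jH(X_j\oplus Y_j)$ to an optimal coupling gives

$$H(Q)\le H(P)+N\,h_2(\bar d(P,Q)).\tag{1}$$

Marton's inequality [15] states that, for any distribution $\mu$ and any product distribution $R$,

$$\bar d(\mu,R)\le\sqrt{\frac{\ln2}{2}\cdot\frac{D(\mu\|R)}N},\tag{2}$$

where $D$ is relative entropy in bits.

By the Gibbs variational principle,
$$-E_P\log Q_\theta=\max_Q\Big[H(Q)+\sum_n\langle\theta_n,Q_n-P_n\rangle\Big],$$
and the unique maximizer is $Q_\theta$. Minimizing over $\theta$ and applying the minimax theorem, we find that

$$Q_B\ \text{ is the unique maximizer of }\ H(Q)-2B\sum_n d(Q_n,P_n).\tag{3}$$

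For $B=\infty$, the penalty is read as the constraint that the views agree. Let $d_n$ be the distance $d$ between the $n$th views of $Q_B$ and $P$, and let $\tau=\frac1N\sum_nd_n$. Comparing $Q_B$ with $P$ in (3) shows that, in every network,

$$H(Q_B)\ge H(P),\qquad \tau\le\frac1{2B}.\tag{4}$$

Let $j(n,t)$ be the partner of neuron $n$ in the $t$th matching. The first lemma lets us treat these partners as independent, for all patterns at once.

**Lemma 1.** For each neuron $n$ and pattern $\mathbf x$, let $g_{n,\mathbf x}$ be a fixed real function on $\{1,\dots,N\}^K$ such that the uniform average of $2^{g_{n,\mathbf x}}$ is at most 1. Then
$$\xi=\max_{\mathbf x}\ \frac1N\sum_n g_{n,\mathbf x}\big(j(n,1),\dots,j(n,K)\big)$$
satisfies $E\,\xi\le\Lambda$.

**Proof.** Consider one random matching, with partners $j(n)$, and nonnegative functions $f_1,\dots,f_N$ on $\{1,\dots,N\}$. Put $M_{nj}=f_n(j)f_j(n)$. Then
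$$E\prod_nf_n(j(n))=\frac{\operatorname{haf}M}{(N-1)!!},$$
where $\operatorname{haf}M$ is the sum, over perfect matchings, of the product of the edge weights.

As in [16], $(\operatorname{haf}M)^2\le\operatorname{per}M$. Indeed, an ordered pair of perfect matchings is a union of alternating cycles, a repeated edge counting as a cycle of length two. Orient each cycle so that it leaves its smallest vertex along the first matching. This is a weight-preserving injection into the permutations.

With $F(\pi)=\prod_nf_n(\pi(n))$, the Cauchy–Schwarz inequality gives
$$\operatorname{per}M=\sum_\pi F(\pi)F(\pi^{-1})\le\sum_\pi F(\pi)^2.$$
The last sum is the permanent of the matrix $(f_n(j)^2)$. By the Carlen–Lieb–Loss inequality [17], the permanent of an $N\times N$ matrix is at most $N!\,N^{-N/2}$ times the product of the Euclidean norms of its rows. Since $N!/((N-1)!!)^2\le N$, we obtain

$$E\prod_nf_n(j(n))\le\sqrt N\ \prod_n\Big(\frac1N\sum_jf_n(j)^4\Big)^{1/4}.$$

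Apply this to the $K$ matchings in turn, last one first, starting from the functions $2^{g_{n,\mathbf x}/4}$. The result is
$$E\,2^{\frac14\sum_ng_{n,\mathbf x}}\le N^{K/2}\quad\text{for each }\mathbf x.$$
Summing over $\mathbf x$ gives $E\,2^{N\xi/4}\le2^NN^{K/2}$, and Jensen's inequality completes the proof. ∎

The second lemma is the known pinning lemma [8,9,10], in the form that we need.

**Lemma 2.** For integers $1\le k,m\le N$ there is a set $A$, with $|A|<m$, such that a uniformly random set $V$ of any given size at most $k$ satisfies $E\,\Gamma(X_V\mid X_A)\le k^2/(2m)$.

**Proof.** By monotonicity we may take $|V|=k$. Let $u_t$ be the average entropy of a random coordinate given $t$ other random coordinates, with $u_t=0$ for $t\ge N$. This is a nonincreasing sequence in $[0,1]$.

Let $A$ be a random $t$-set independent of $V$. Given its size, $V\setminus A$ is uniform in the complement of $A$, so the chain rule gives
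$$E\,\Gamma(X_V\mid X_A)\le\sum_{s=0}^{k-1}(u_t-u_{t+s}).$$
Since $\sum_{t=0}^{m-1}(u_t-u_{t+s})\le s$, the right side averages at most $k^2/(2m)$ over $t<m$. Fix a choice of $t$ and $A$ that is no worse than the average. ∎

For a neuron $n$ and a sequence $j_1,\dots,j_K$, write $S_t=\{n,j_1,\dots,j_{t-1}\}$. In the actual network $j_t=j(n,t)$, and then $S_t\cup\{j_t\}\subseteq K_n$. Define

$$p(S,j,\mathbf x)=P(X_j=x_j\mid X_S=\mathbf x_S),$$

with the value $1/2$ if the condition has probability zero. We now prove the theorems.

**Proof of Theorem 1.**

**1.** Put
$$a_t=1-p(S_t,j_t,\mathbf x),\qquad \bar a_t=\frac1N\sum_j\big(1-p(S_t,j,\mathbf x)\big).$$
Let $\lambda>0$. If $j_t$ is uniform and the earlier indices are fixed, convexity gives
$$E\,e^{-\lambda a_t}\le1-(1-e^{-\lambda})\bar a_t\le e^{-\lambda\bar a_t/(1+\lambda)}.$$
Hence Lemma 1 applies to
$$g_{n,\mathbf x}=(\log e)\sum_t\Big(\frac{\lambda\bar a_t}{1+\lambda}-\lambda a_t\Big).$$
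It shows that, for all $\mathbf x$ simultaneously,

$$\frac1N\sum_{n,t}\bar a_t\le(1+\lambda)\frac1N\sum_{n,t}a_t+\Big(1+\frac1\lambda\Big)\xi\ln2,\qquad E\,\xi\le\Lambda.\tag{5}$$

Let $Q$ have the same views as $P$. Draw $Y\sim Q$, and then draw $X$ from $P$ conditioned on $X_{S_t}=Y_{S_t}$. This is a coupling of $P$ and $Q$, so $\bar d(P,Q)\le E_Q\,\bar a_t$ for every $n$ and $t$.

On the other hand, $a_t$ depends only on $\mathbf x_{K_n}$. Using $2q(1-q)\le h_2(q)/2$,
$$E_Q\,a_t=E_P\,a_t\le\tfrac12H(X_{j_t}\mid X_{S_t}).$$
For each neuron these terms sum to at most $H/2$. Integrate (5) with respect to $Q$. As $\xi$ does not depend on $Q$,

$$K\,E\sup_Q\bar d(P,Q)\le(1+\lambda)\frac H2+\Big(1+\frac1\lambda\Big)\Lambda.$$

The infimum over $\lambda$ is $(\sqrt H+\sqrt{2\Lambda})^2/2$.

**2.** Let $\eta=(\log N/H)^{1/3}$, which tends to 0. Form a set $J$ by including each coordinate independently with probability $(1-2\eta)H/(K+1)$. For $j\in J$, choose $v_j\in\mathbb F_2^H$ and $b_j\in\mathbb F_2$ independently and uniformly. The environment draws $z$ uniformly from $\mathbb F_2^H$ and outputs $x_j=v_j\cdot z+b_j$ on $J$, and zeros elsewhere. It is uniform on an affine space of dimension at most $H$.

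Fix a network. By Bernstein's inequality, every $K_n$ meets $J$ in at most $(1-\eta)H$ coordinates, except with probability $Ne^{-\eta^2H/3}=o(1)$. Given this, each family $(v_j)_{j\in K_n\cap J}$ is linearly independent, except with total probability $N2^{-\eta H}=o(1)$. Also $|J|=(1+o(1))HN/K$ with probability $1-o(1)$.

Condition on a choice of $J$ and $v$ with these three properties. Every view is now uniform on $K_n\cap J$, whatever $b$ may be. The output $Q$ of the rule is therefore independent of $b$.

For fixed $\mathbf y$ and $z$, the number of $j\in J$ with $y_j\ne v_j\cdot z+b_j$ is binomial with parameters $|J|$ and $1/2$. By Hoeffding's maximal inequality, its minimum over the $2^H$ values of $z$ has expectation at least $|J|/2-\sqrt{|J|H(\ln2)/2}$. No coupling can beat the distance from $\mathbf y$ to the nearest pattern of the environment. Hence

$$E_b\,\bar d(P,Q)\ge\frac{|J|}{2N}\Big(1-\sqrt{\frac{2H\ln2}{|J|}}\Big)\ge\frac H{2K}\Big(1-\sqrt{2K/N}-o(1)\Big).\qquad∎$$

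**Proof of Theorem 2.**

**1.** Fix any $Z$ with $\Gamma(X\mid Z)\le\delta N$. Put
$$L=\log(2/\kappa)\ge2,\qquad u=\delta+I(X;Z)/K+L\kappa.$$
It suffices to prove that $E\,\bar d(P,Q)\le2\sqrt u$ for $Q=Q_B$. In this proof, $\langle\cdot\rangle$ denotes the average over the $NK$ pairs $(n,t)$, and $S$ stands for $S_t$.

Let $R_{S,\mathbf a}$ be the product distribution whose $j$th bit is fair with probability $\kappa$, and otherwise follows the law of $X_j$ given $X_S=\mathbf a$. (If this condition has probability zero, the bit is fair.) Define the loss
$$\ell(S,j,\mathbf x)=-\log\Big(\frac\kappa2+(1-\kappa)\,p(S,j,\mathbf x)\Big)\in[0,L].$$
Let $\ell_t$ be its value at $j=j_t$, and let $\bar\ell_t$ be its average over all $j$. Then $N\bar\ell_t=-\log R_{S,\mathbf x_S}(\mathbf x)$. Consequently, for any distribution $\mu$,

$$\mathcal D_S(\mu):=\frac1N\sum_{\mathbf a}\mu_S(\mathbf a)\,D\big(\mu(\cdot\mid\mathbf a)\,\|\,R_{S,\mathbf a}\big)=E_\mu\bar\ell_t-\frac{H(\mu)-H(\mu_S)}N.\tag{6}$$

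We show that this is small on average, first for $P$ and then for $Q$.

*The environment.* We have
$$\sum_jH(X_j\mid X_S)\le\sum_jI(X_j;Z\mid X_S)+\sum_{j\notin S}H(X_j\mid Z),$$
$$H(X\mid X_S)\ge H(X\mid Z)-\sum_{j\in S}H(X_j\mid Z).$$
Subtracting gives
$$\Gamma(X\mid X_S)\le\delta N+\sum_jI(X_j;Z\mid X_S).$$

The term $j=n$ vanishes, and $j_t$ is uniform on the other coordinates given the earlier matchings. Thus $\frac1N\sum_jI(X_j;Z\mid X_S)$ is at most the conditional expectation of $I(X_{j_t};Z\mid X_S)$. By the chain rule, the latter quantities sum over $t$ to at most $I(X;Z)$. Mixing with a fair bit adds at most $-\log(1-\kappa)\le2\kappa$ to the loss per coordinate. Therefore

$$E\langle\mathcal D_S(P)\rangle\le\delta+\frac{I(X;Z)}K+2\kappa\le u.\tag{7}$$

*The learned distribution.* The marginals $Q_S$ and $P_S$ can be coupled to differ with probability at most $d_n$. Fano's inequality then gives $H(Q_S)\le H(P_S)+1+Nd_n$. Together with (4) and (6), this yields

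$$\langle\mathcal D_S(Q)-\mathcal D_S(P)\rangle\le E_Q\langle\bar\ell_t-\ell_t\rangle+\langle E_Q\ell_t-E_P\ell_t\rangle+E_P\langle\ell_t-\bar\ell_t\rangle+\tau+\frac1N.\tag{8}$$

We estimate the first three terms on the right. By Hoeffding's lemma, Lemma 1 applies to
$$g_{n,\mathbf x}=(\log e)\Big(\lambda\sum_t(\bar\ell_t-\ell_t)-\frac{\lambda^2L^2K}8\Big).$$
The first term therefore has expectation at most
$$E\max_{\mathbf x}\langle\bar\ell_t-\ell_t\rangle\le\inf_{\lambda>0}\Big(\frac{\Lambda\ln2}{\lambda K}+\frac{\lambda L^2}8\Big)\le0.6\,L\sqrt{\Lambda/K}.$$
The second term is at most $L\tau$, because $\ell_t$ depends only on $\mathbf x_{K_n}$. The third has expectation at most $L/N$, because $P$ does not depend on the wiring and $j_t$ is uniform on all coordinates but one.

Now $\tau\le1/(2B)$ and $L+1\le1.5L$. Also $1/N\le\Lambda/(2K)\le\frac14\sqrt{\Lambda/K}$. The expectation of the right side of (8) is thus at most
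$$0.6\,L\sqrt{\Lambda/K}+1.5L\Big(\frac1{2B}+\frac14\sqrt{\Lambda/K}\Big)\le L\kappa.$$
With (7), this gives $E\langle\mathcal D_S(Q)\rangle\le2u$.

*The comparison.* By (2) and convexity, any $\mu$ is within $0.6\sqrt{\mathcal D_S(\mu)}$, in $\bar d$, of the mixture $\sum_{\mathbf a}\mu_S(\mathbf a)R_{S,\mathbf a}$. The mixtures for $P$ and $Q$ are within $d_n$ of each other. Hence, for every $(n,t)$,
$$\bar d(P,Q)\le0.6\sqrt{\mathcal D_S(P)}+0.6\sqrt{\mathcal D_S(Q)}+d_n.$$
Average over $(n,t)$ and over the wiring. Since $\tau\le\kappa/2\le\sqrt u/4$, we get
$$E\,\bar d(P,Q)\le\big(0.6(1+\sqrt2)+0.25\big)\sqrt u\le2\sqrt u.$$

**2.** The law of the random network is invariant under relabeling. It therefore suffices, here and in part 3, to treat a fixed network with a uniformly random labeling.

Apply Lemma 2 with $m=\lceil C_\delta\rceil$ and $k=K+1$. The resulting set $A$ has $I(X;X_A)\le|A|<C_\delta$. By the definition of $C_\delta$, it follows that $\Gamma(X\mid X_A)>\delta N$.

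Let $\mu$ draw $X_A$ as $P$ does, and then draw the other bits independently, each with its conditional law given $X_A$. Then

$$H(\mu)=H(X_A)+\sum_jH(X_j\mid X_A)=H(P)+\Gamma(X\mid X_A)>H(P)+\delta N.\tag{9}$$

Each $K_n$ is a uniformly random set of size at most $k$. Pinsker's inequality and Lemma 2 give
$$E\,d(\mu_n,P_n)\le\sqrt{\frac{\ln2}2\cdot\frac{k^2}{2m}}\le\frac{k}{2\sqrt m}.$$
Comparing $Q_B$ with $\mu$ in (3), we obtain
$$E\,H(Q_B)\ge H(P)+\delta N-\frac{BNk}{\sqrt m}.$$
The claim follows from (1) and the concavity of $h_2$.

**3.** Choose $A$ as in part 2, but with $k=\min(W,N)$, so that (9) still holds. This time we construct a distribution of large entropy whose views are *exactly* those of $P$.

Let $\partial i$ be the set of neurons at distance 1 or 2 from $i$; it has at most $K^2$ members. Before labeling the network, color it with $K^2+1$ colors so that no member of $\partial i$ has the color of $i$.

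Condition on a value of $X_A$, and start from a sample of the conditional environment. Go through the colors in order. In each round, redraw every bit $i$ of the current color, independently, from its conditional law given the bits in $\partial i$. The conditional law is computed in the distribution at the start of that round.

A round preserves the law on each set $\{i\}\cup\partial i$ with $i$ of the current color. Any $K_n$ containing such an $i$ lies in that set, and the other $K_n$ are untouched. All views, and hence all one-bit marginals, are therefore preserved.

Next we bound the correlation that a round can create. Given a set $U$, enlarge it to $U'$ by adding $\partial i$ for each $i\in U$ of the current color. This adds no neurons of that color, and $|U'|\le(K^2+1)|U|$. Let $R$ be the set of redrawn bits in $U'$. Writing $X$ for the state before the round, the entropy on $U'$ after the round is
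$$H(X_{U'\setminus R})+\sum_{i\in R}H(X_i\mid X_{\partial i})\ge H(X_{U'}).$$
Since the one-bit marginals are unchanged, the correlation on $U$ after the round is at most the correlation on $U'$ before it.

When $i$ is redrawn, the mutual information $I(X_i;X_{\partial i})$ is at most the current correlation on $\{i\}\cup\partial i$. Tracing back through the earlier rounds, this is at most the original correlation on a set $U_i$ of size at most $W$. The set $U_i$ is determined by the colored network.

Each bit is redrawn exactly once. The entropy of the final pattern given the initial one is therefore the sum of the quantities $H(X_i\mid X_{\partial i})$, each taken at the time of the redraw. Now average over $X_A$, whose bits never change. We obtain a distribution $\mu'$ with the same views as $P$ and with
$$H(\mu')\ge H(X_A)+\sum_iH(X_i\mid X_A)-\sum_i\Gamma(X_{U_i}\mid X_A).$$

Under the random labeling, each $U_i$ is a uniformly random set of its size. By (3), (9) and Lemma 2,
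$$E\,H(Q_B)\ge E\,H(\mu')\ge H(P)+\delta N-\frac{NW^2}{2m}.$$
The claim again follows from (1). ∎

**Proof of the Corollary.** For fixed $K$ and $B=\infty$, we have $\kappa\to2/\sqrt K$. Assuming (b), choose $\delta$ small and then $K$ large in part 1 of Theorem 2; this gives (a).

Assuming (a), fix $\delta>0$ and choose $\varepsilon\le1/4$ with $h_2(2\varepsilon)\le\delta/2$. With the corresponding $K$, part 3 gives $C_\delta\le W^2/\delta$ for all large $N$. ∎

**Proof of Theorem 3.** Let $b$ be the vector of the $G$ shared bits, and let $m=N/G$. For any $Z$,
$$\Gamma(X\mid Z)\ge(m-1)H(b\mid Z).$$
If $\Gamma(X\mid Z)\le\delta N$, then $H(b\mid Z)\le2\delta G$. Hence $C_\delta\ge(1-2\delta)G$.

For a pattern $\mathbf x$, let $\rho_\gamma\le1/2$ be the fraction of group $\gamma$ that disagrees with the majority of that group. Let $\rho(\mathbf x)$ be the average of the $\rho_\gamma$, and put $w(\mathbf x)=K^2\rho(\mathbf x)/(32G)$. Call a sequence of coordinates *consistent* if no two of them lie in the same group and carry different bits of $\mathbf x$.

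First draw a Poisson number of uniform coordinates, with mean $K/2$. Put $s=K/(2G)\le1$. The groups are then sampled independently, and group $\gamma$ shows both values with probability
$$(1-e^{-s\rho_\gamma})(1-e^{-s(1-\rho_\gamma)})\ge s^2\rho_\gamma/8.$$
So the sequence is consistent with probability at most $e^{-w}$. The Poisson number is at most $K$ with probability at least $1/2$, and longer sequences are less likely to be consistent. Thus $K$ independent uniform coordinates are consistent with probability at most $2e^{-w}$.

It follows that Lemma 1 applies to $g_{n,\mathbf x}=w(\mathbf x)\,\mathbf 1[\text{consistent}]-2$. Let $r(\mathbf x)$ be the fraction of neurons whose partners are inconsistent. Then $(1-r)w\le\xi+2$ for all $\mathbf x$. Since $\rho\le1/2$,
$$\rho(\mathbf x)\le\frac{32G(\xi+2)}{K^2}+\frac{r(\mathbf x)}2.$$
Inconsistency at neuron $n$ depends only on $\mathbf x_{K_n}$, and never occurs under $P$. Hence $E_{Q_B}\,r\le\tau\le1/(2B)$.

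Finally, flipping all the bits of one group preserves the objective in (3). By uniqueness, it preserves $Q_B$. So if we draw from $Q_B$ and replace each group by its majority, breaking ties fairly, the result has law $P$. This coupling gives $\bar d(P,Q_B)\le E_{Q_B}\,\rho$. Taking the expectation over the wiring completes the proof. ∎
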